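# Covert communication under noise uncertainty: the critical number of equal-amplitude BPSK senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication from $l$ independent binary phase-shift keying (BPSK) senders over $n$ uses of a Gaussian channel whose noise variance is not exactly known to the adversary. The existing protocol hides the signals by the central limit theorem and assumes $l\gg\sqrt n$. We show that the number of senders needed for a positive rate has the exact order $\log n\log\log n$, when the senders are scheduled and have a common amplitude, equal known gains, and unlimited keys. For $l\sim\lambda\log n\log\log n$ with $\pi^2\lambda\ge2$, the optimal sum rate is
$$\tfrac12\log\bigl(1+\gamma\min\{\Delta,\pi^2\lambda-1\}\bigr),$$
where $\Delta$ is the relative noise uncertainty and $\gamma$ is the ratio of the receiver's signal-to-noise ratio to the adversary's. For $l$ between a large constant and the critical order, the optimal transmission length is $n^{1-\Theta(\log l/l)}$. These converse bounds hold for all codes under the variational distance. We also show that a positive rate needs $\Omega(\log n)$ senders with unequal amplitudes, and $\Omega(\sqrt n)$ equal-amplitude senders if every subset of them must be covert in relative entropy.

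**Index Terms:** Covert communication, additive white Gaussian noise, multiple access channel, central limit theorem, discrete Gaussian distribution, strong converse.

## I. Introduction

### A. Background: point-to-point covert communication

In covert communication, a message must reach the receiver, Bob, while an adversary, Willie, cannot tell whether anything was sent. When Willie knows his additive white Gaussian noise (AWGN) channel, $n$ channel uses carry only $O(\sqrt n)$ covert bits [2]–[4]. When he is uncertain about the noise variance, a Gaussian signal can pass for additional noise, and a positive rate becomes possible [5].

A finite constellation weakens this protection, because Willie can test the shape of the received distribution. Bai et al. [6] showed that independent and identically distributed (i.i.d.) symbols matching exactly $t$ Gaussian moments give a transmission length of order $n^{t/(t+1)}$. With one freely designed constellation, the output can approach a Gaussian distribution exponentially fast in the number of points, and no faster [7], [8].

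### B. Background: many BPSK senders

For a fixed number of binary senders and a known discrete channel, the square root law remains valid under a non-degeneracy condition [9]. Hayashi and Vázquez-Castro [1] found a different mechanism: the superposition of many BPSK signals is nearly Gaussian, so it can hide in Willie's noise uncertainty. Their random access protocol has transmission length of order $n/\log n$, and their covertness theorem for equal fading assumes $l\gg\sqrt n$ active senders. They left the converse and the optimal length open.

The order $\sqrt n$ comes from the fourth cumulant. For $l$ unbiased symbols with total power $P$, it equals $-2P^2/l$, and Willie measures it with accuracy $n^{-1/2}$. Reweighting unbiased symbols cannot cancel it, as noted by Kuperberg [10]. The results [6]–[8] do not say how far general codes can improve on this, since independent senders cannot generate an arbitrary distribution on the constellation of their sum.

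### C. Problem statement and novelty

We ask how many independent BPSK senders are needed to imitate Gaussian noise, and how much a smaller number can transmit. We use the covertness measure and the equal fading channel of [1]. Unlike [1], we assume that the legitimate parties know the active set and the channel parameters, and we do not limit the keys.

With a common amplitude, the critical number of senders is of order $\log n\log\log n$. We obtain the exact rate on an explicit part of the critical regime (Theorem 1) and the scaling law below it (Theorem 2). We also give converse bounds for unequal amplitudes (Theorem 3) and for random access under a relative entropy criterion (Theorem 4). Table I compares the results.

**Table I. Comparison with existing results**

| | Senders | Willie knows the noise | Transmission length | Converse for all codes |
|---|---|---|---|---|
| [9] | fixed number, binary | Yes | order $\sqrt n$ | Yes |
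| [6] | one, i.i.d. symbols | No | order $n^{t/(t+1)}$ | No |
| [1] | $l\gg\sqrt n$, BPSK, random access | No | up to order $n/\log n$ | No |
| Theorem 2 | $l$ below the critical order, BPSK, scheduled | No | $n^{1-\Theta(\log l/l)}$ | Yes |
| Theorems 1, 2 | order $\log n\log\log n$, BPSK, scheduled | No | order $n$ | Yes |

### D. From the central limit theorem to designed biases

Our protocol gives each sender a different bias. It starts from two known facts. The discrete Gaussian distribution is an infinite sum of independent binary variables [11], and it is very close to Gaussian after noise is added (the flatness property used in [12]). We replace the infinite sum by a short finite sum while preserving many moments exactly. Moment matching between Bernoulli sums appears in [13], and moving the nodes of an equal-weight quadrature is in the spirit of [14].

For the converse, we reduce an arbitrary code to one channel use by the conditioning method of [15], [16]. Two separate obstructions then appear. Measured in lattice units, the variance $c$ of the sum must be of order at least $\log n$, or Willie sees the lattice. Moreover, about $4c\log\log n$ binary variables are needed to give this variance a Gaussian shape.

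Section II gives the model, the protocol and the results. Sections III and IV analyze Bob's decoding and Willie's detection. Section V proves the converse bounds, and Section VI discusses open problems. Longer proofs are in the appendices. All logarithms are natural.

## II. Multiple access channel

### A. Channel model

Sender $k\in\{1,\dots,l\}$ has a uniform message $M_k\in\mathcal M_k$, a key shared with Bob, and private randomness. All these variables are independent, and their sizes are unrestricted. The code declares each sender silent or active for the whole block. An active sender inputs $X_{k,j}\in\{\pm A_k\}$ for $j=1,\dots,n$. Bob and Willie receive
$$Y_j=N_{B,j}+a\sum_kX_{k,j},\qquad Z_j=N_{W,j}+b\sum_kX_{k,j},$$
where $a,b>0$ and the noises are i.i.d. centered Gaussian with variances $v_B$ and $v_W$. The code is public and may depend on the channel parameters. Willie knows only that his noise variance lies in a bounded open interval $\mathcal V\ni v_W$.

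We rescale so that $v_W=1$ and $\mathcal V=(\underline v,1+\Delta)$, and write
$$Z_j=U_j+N_j,\qquad Y_j=\sqrt\gamma\,U_j+N_j',\qquad U_j:=b\sum_kX_{k,j},$$
with standard Gaussian noises and $\gamma:=a^2v_W/(b^2v_B)$. With a common amplitude $A_k=A$, the variable $U_j$ lies in a coset of $d\mathbb Z$, where $d:=2bA$. We put $R(P):=\frac12\log(1+\gamma P)$.

Let $G_v$ be the centered Gaussian distribution with variance $v$, and let $d_V$ and $d_K$ be the variational and Kolmogorov distances. Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. A code is *admissible* if Bob recovers $M=(M_k)_k$ with error probability at most $\epsilon$ and
$$\inf_{v\in\mathcal V}d_V(P_{Z,M},G_v^n\times P_M)\le\delta. \tag{1}$$
Its transmission length is $L:=\sum_k\log|\mathcal M_k|$. Let $L^*(n,l)$ be the supremum of $L$ over admissible codes with a common amplitude, and let $L^{\rm un}(n,l)$ be the supremum with arbitrary amplitudes. Both are nondecreasing in $l$.

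Below, $n$ is sufficiently large. The positive constants $C$ and $\kappa$ depend only on fixed parameters and may change from line to line.

### B. Covert protocol

We group the active senders in pairs. Given $q\in[0,1]$, choose $p$ with $4p(1-p)=q$. One member of the pair uses $+A$ with probability $p$, and the other uses $-A$ with probability $p$. Pairs with parameters $q_1,q_2,\dots$ produce $U_j=dK$, where $K$ is a symmetric integer variable with
$$\mathbb Ee^{wK}=\prod_m(1+q_m\zeta),\qquad\zeta:=\sinh^2(w/2). \tag{2}$$
For a target variance $c$, define $F(w):=e^{-cw^2/2}\,\mathbb Ee^{wK}$. We want $F$ to be close to $1$.

The ideal infinite family is
$$q_m^\circ:=\operatorname{sech}^2(\theta_m/2),\qquad\theta_m:=(m-\tfrac12)/c,\qquad m\ge1.$$
By the Jacobi triple product, it gives $\Pr[K=k]\propto e^{-k^2/(2c)}$. By Poisson summation, its function $F$ is
$$F_0(w)=\frac{\sum_{k\in\mathbb Z}e^{-2\pi^2ck^2+2\pi ickw}}{\sum_{k\in\mathbb Z}e^{-2\pi^2ck^2}}. \tag{3}$$
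We also use the power series of $\arcsin^2$, in the form
$$\frac{w^2}2=\sum_{j\ge1}(-1)^{j-1}\frac{\nu_j\zeta^j}j,\qquad\nu_j:=2\int_0^{\pi/2}\sin^{2j-1}\phi\,d\phi, \tag{4}$$
valid near $w=0$. The next lemma, proved in Appendix A, supplies the finite families.

**Lemma 1.** There are absolute constants $C_0,C_1$ with the following property. Let $0<r\le1/4$, let $J\ge1$ be an integer, and let $c\ge96J$. Then there are numbers $0\le q_m\le\frac32q_m^\circ$, at most $c\log(C_0J^2/r)$ of them nonzero, such that $q_m=q_m^\circ$ whenever $q_m^\circ>r$, and
$$\sum_mq_m^j=\sum_m(q_m^\circ)^j\qquad(1\le j\le J). \tag{A}$$
When $r=1/4$ and $c=C_1J$, condition (A) can be replaced by
$$\sum_mq_m^j=c\nu_j\qquad(1\le j\le J). \tag{B}$$

The protocol assigns one pair to each nonzero $q_m$ and keeps the other senders silent. For a target power $P$, it sets $d=\sqrt{P/c}$. The key of a sender is a random codebook whose entries are i.i.d. with that sender's bias.

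### C. Optimal transmission length

**Theorem 1.** Assume $l_n/(\log n\log\log n)\to\lambda\in[0,\infty]$. If $\pi^2\lambda\ge\min\{2,1+\Delta\}$, then
$$\lim_{n\to\infty}\frac{L^*(n,l_n)}n=R\bigl(\min\{\Delta,\pi^2\lambda-1\}\bigr). \tag{5}$$
Otherwise, every limit point of $L^*(n,l_n)/n$ lies between
$$R\bigl((\pi^2\lambda-1)^+\bigr)\quad\text{and}\quad R\Bigl(\min\Bigl\{\Delta,\frac{\pi^2\lambda}{4-\pi^2\lambda}\Bigr\}\Bigr).$$

The limit (5) does not depend on $\epsilon$ and $\delta$, so the converse is strong. When $\pi^2\lambda\ge1+\Delta$, the senders attain $R(\Delta)$, which even arbitrary real inputs cannot exceed (Lemma 4).

**Theorem 2.** There are constants $l_0,\kappa,C>0$ such that, for all large $n$ and all $l_0\le l\le\kappa\log n\log\log n$,
$$n^{1-C\log l/l}\le L^*(n,l)\le n^{1-\kappa\log l/l}.$$

Thus a bounded number of BPSK senders attains any exponent below $1$. By monotonicity in $l$, the rate in Theorem 1 is positive exactly when $\lambda>0$.

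**Theorem 3.** For all large $n$ and all $l\ge1$, we have $L^{\rm un}(n,l)\le Cnl/\log n$.

**Theorem 4.** Consider a code with a common amplitude and error probability at most $\epsilon$ when all $l$ senders are active. Suppose that for every subset of active senders, using the same encoders, Willie's output satisfies $D(P_Z\|G_v^n)\le1$ for some $v\in\mathcal V$. Then $L\le Cn^{3/4}l^{1/2}$ for large $n$.

Under this criterion, therefore, a positive rate with random access requires at least the order $\sqrt n$ that appears in [1].

## III. Analysis of Bob's decoding

**Lemma 2.** Let $X_1,\dots,X_l$ be the independent inputs of the protocol in one channel use. The message sizes can be chosen so that Bob's error probability is $O(ln^{-1/3})$ and
$$L\ge nI(X_1,\dots,X_l;Y)-2ln^{2/3}.$$

*Proof.* Put $I_k:=I(X_k;Y|X_1,\dots,X_{k-1})$ and $|\mathcal M_k|:=\lceil\exp(nI_k-2n^{2/3})\rceil$. The chain rule gives the bound on $L$.

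Bob decodes successively. At stage $k$, he looks for the codeword for which the sum over the block of
$$\log P(X_k|Y,X_1,\dots,X_{k-1})-\log P(X_k)$$
exceeds $nI_k-n^{2/3}$. Since $X_k$ is binary, each of the two logarithms has second moment at most $2\max_{0\le p\le1}p\log^2p$. Suppose that the true earlier codewords are supplied. By Chebyshev's inequality, the true codeword fails with probability $O(n^{-1/3})$. By Markov's inequality, each other codeword passes with probability at most $\exp(-nI_k+n^{2/3})$. A union bound completes the proof. ∎

Let $\mu_P$ be the distribution of $\sqrt{P/c}\,K$. Writing the mutual information as a difference of differential entropies gives
$$I(X_1,\dots,X_l;Y)=R(P)+\frac{\gamma P(\mathbb EK^2/c-1)}{2(1+\gamma P)}-D(\mu_{\gamma P}*G_1\|G_{1+\gamma P}). \tag{6}$$

## IV. Willie's detection

### A. A formula for the covertness measure

Under the protocol, $Z$ is i.i.d. and independent of $M$. Put $v:=1+P$ and $\chi^2(P):=\chi^2(\mu_P*G_1,G_v)$. For $P<\Delta$, Pinsker's inequality and $D\le\chi^2$ bound the left side of (1) by $\sqrt{n\chi^2(P)}$.

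The function $F(dt)=\mathbb Ee^{tZ_1-vt^2/2}=\sum_ka_kt^k$ generates the Hermite moments of $Z_1$. As in [7], [8], Parseval's identity gives
$$\chi^2(P)=\sum_{k\ge1}\frac{k!\,a_k^2}{v^k}=\|F(d\,\cdot)-1\|^2,\qquad\|f\|^2:=\frac v\pi\int_{\mathbb C}|f(t)|^2e^{-v|t|^2}\,\mathrm d^2t. \tag{7}$$

For real $x$, we have $\frac32\sinh^2(x/2)\le\sinh^2(\sqrt{3/2}\,x/2)$, and $F_0(x)\le1$ by (3). Since $q_m\le\frac32q_m^\circ$, formula (2) yields $\mathbb Ee^{xK}\le e^{3cx^2/4}$. Hence, for all complex $t$,
$$|F(dt)|\le e^{P|t|^2/2},\qquad|F_0(dt)|\le e^{P|t|^2/2}. \tag{8}$$

### B. Analysis of the two families

**Lemma 3.**

(a) Fix $\overline P>0$. For a suitable fixed $r$, large $c$ and $J=\lfloor c/96\rfloor$, family (A) uses at most $4c\log c+O(c)$ senders and satisfies $\mathbb EK^2=c+o(1)$ and
$$\chi^2(P)\le Ce^{-4\pi^2c/(1+P)}\qquad(0<P\le\overline P).$$

(b) Family (B) uses $O(J\log 2J)$ senders and satisfies $\mathbb EK^2=c$ and $\chi^2(P)\le2(eP)^{2J+2}$ for $P\le1/(2e)$.

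*Proof.* The numbers of senders follow from Lemma 1. The variances follow from $\mathbb EK^2=\frac12\sum_mq_m$, the case $j=1$ of (A) or (B), and (3).

(a) For real $\xi$, we have $\|e^{i\xi t}-1\|\le e^{\xi^2/(2v)}$. Taking $\xi=2\pi ckd$ in (3) gives
$$\|F_0(d\,\cdot)-1\|\le\sum_{k\ne0}e^{-2\pi^2ck^2(1-P/v)}\le Ce^{-2\pi^2c/v}.$$
If $|t|^2\le4\pi^2c$ and $w=dt$, then $|\zeta|\le\zeta_0:=\sinh^2(\pi\sqrt{\overline P})$. Choose $r\le1/4$ with $\frac32r\zeta_0\le e^{-2000}$. Only the parameters with $q_m^\circ\le r$ are changed, and their sum is $O(cr)$ both before and after the change. By (A),
$$\Bigl|\sum_{m:\,q_m^\circ\le r}\log\frac{1+q_m\zeta}{1+q_m^\circ\zeta}\Bigr|\le Cc\sum_{j>J}(\tfrac32r\zeta_0)^j\le e^{-2\pi^2c}.$$
Thus $|F-F_0|\le2e^{-2\pi^2c}|F_0|$ on this disc. Using (8) inside and outside the disc, we get $\|F(d\,\cdot)-F_0(d\,\cdot)\|^2\le8ve^{-4\pi^2c}$. The triangle inequality proves (a).

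(b) By (2), (4) and (B), we have $F(w)=1+O(w^{2J+2})$. Cauchy's estimate and (8) give $|a_k|\le(eP/k)^{k/2}$, so $k!\,a_k^2\le(eP)^k$. Now sum (7) over $k\ge2J+2$. ∎

### C. Direct parts of Theorems 1 and 2

For Theorem 1, fix $0<P<\min\{\Delta,\pi^2\lambda-1\}$. Use Lemma 3(a) with $\overline P=(1+\gamma)P$ and
$$c=(1+\eta)\frac{1+P}{4\pi^2}\log n.$$
For a small fixed $\eta>0$, at most $l_n$ senders are used, and $n\chi^2(P)\to0$. Lemma 2 and (6) give the rate $R(P)-o(1)$. Letting $P$ increase proves the lower bounds.

For Theorem 2, use Lemma 3(b) with $J=\lfloor\kappa_1l/\log l\rfloor$, where $\kappa_1$ is small enough that at most $l$ senders are used. Choose $l_0$ so that $J\ge4$, and set
$$P=\min\Bigl\{\frac\Delta2,\frac1{10(1+\gamma)}\Bigr\}\,n^{-1/J}.$$
Both $\chi^2(P)$ and $\chi^2(\gamma P)$ are at most $2n^{-2}$. Lemma 2 and (6) give an admissible code with $L\ge n^{1-1/J}/C$. Since $\log n\log l/l\ge1$ in the stated range, the factor $1/C$ can be absorbed in the exponent. ∎

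## V. Converse analysis

### A. Reduction to one channel use

Fix a code. Let $\mathcal U$ be the set of all values $b\sum_k\pm A_k$, the sum being over the active senders, and let $\tau_n:=n^{-1/2}\log n$. We call $P\in(0,\Delta+\tau_n]$ *feasible* if both of the following hold.

- **(F1)** Some distribution $\mu_0$ on $\mathcal U$ satisfies $d_K(\mu_0*G_1,G_{1+P})\le2\tau_n$.
- **(F2)** For some independent $X_k\in\{\pm A_k\}$, the distribution $\mu$ of $b\sum_kX_k$ satisfies $d_K(\mu*G_1,G_{1+P})\le n^{-1/40}$.

Let $P^*$ be the supremum of the feasible values, or $0$ if there are none. Appendix B proves the following lemma.

**Lemma 4.** If $l\le\log^2n$ and $|\mathcal U|\le n^{1/200}$, every admissible code satisfies $L\le nR(P^*)+Cn^{2/3}$. The bound $L\le nR(\Delta)+Cn^{2/3}$ holds without these restrictions, even for arbitrary real inputs.

Condition (F1) has nearly the full statistical precision but ignores independence. Condition (F2) retains independence at a lower precision. The constant in Theorem 1 needs both.

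A hat denotes a characteristic function. Suppose $d_K(\mu*G_1,G_{1+P})\le\tau$ with $\tau\ge1/n$. Integration by parts on $[-\log n,\log n]$ gives
$$|\hat\mu(\xi)-e^{-P\xi^2/2}|\le C\tau e^{\xi^2/2}\log^2n\qquad(|\xi|\le\log n). \tag{9}$$

### B. Analysis of the case with equal amplitudes

We use a standard consequence of the Bernstein–Walsh inequality.

**(BW)** A polynomial of degree at most $N$ that is bounded by $1$ on $[0,1]$ is bounded by $6^N$ on $[0,2]$ and on the unit disc. In particular, its coefficients are bounded by $6^N$.

**Lemma 5.** Let $c>0$, $N\ge2$ and $q_1,\dots,q_l\in[0,1]$. If $|\sum_kq_k^j-2c\nu_j|\le c\,100^{-N}$ for $1\le j\le N$, then
$$c\ge N/26,\qquad l\ge4c(\log N-1). \tag{10}$$

*Proof.* Let $f$ be a polynomial of degree at most $N$ with $f(0)=0$ and $0\le f\le1$ on $[0,1]$. By (BW),
$$\Bigl|\sum_kf(q_k)-4c\int_0^{\pi/2}\frac{f(\sin^2\phi)}{\sin\phi}\,d\phi\Bigr|\le cN(0.06)^N\le\frac c{10N}. \tag{11}$$
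The Fejér kernel $\psi(\phi):=(\sin N\phi/(N\sin\phi))^2$ is a polynomial of degree $N-1$ in $\sin^2\phi$. It satisfies $0\le\psi\le1$ and $\int_0^\pi\psi=\pi/N$. For $f(\sin^2\phi)=1-\psi(\phi)$, the integral in (11) is at least
$$\int_{1/N}^1\Bigl(1-\frac1{N^2x^2}\Bigr)\frac{dx}x\ge\log N-\frac12.$$
Since $\sum_kf(q_k)\le l$, the second inequality follows.

Next, $2\nu_1=4$ and $2\nu_2=8/3$ give $\max_kq_k\ge\sum_kq_k^2/\sum_kq_k\ge1/2$. Write this maximum as $\sin^2\phi_0$ and take
$$f(\sin^2\phi)=\tfrac12\sin^2\phi\,[\psi(\phi-\phi_0)+\psi(\phi+\phi_0)].$$
The right side is even and $\pi$-periodic, so $f$ is a polynomial of degree at most $N$. The sum in (11) is at least $1/4$, and the integral is at most $\pi/(2N)$. Hence $1/4\le(2\pi+0.1)c/N$. ∎

**Lemma 6.** Assume a common amplitude. Let $P\ge n^{-1/400}$ be feasible, and put
$$c:=\frac P{d^2},\qquad N:=\Bigl\lfloor\frac{\kappa_0\log n}{\log(2+c/(P\log n))}\Bigr\rfloor,$$
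where $\kappa_0>0$ is a sufficiently small constant. Then $c\le Cl$, and (10) holds if $N\ge2$.

*Proof.* By (F2) and (9),
$$|\hat\mu(\xi)-e^{-P\xi^2/2}|\le n^{-1/50}e^{\xi^2/2}\qquad(|\xi|\le\log n). \tag{12}$$
If sender $k$ has bias $p_k$ in (F2) and $q_k:=4p_k(1-p_k)$, then
$$|\hat\mu(\xi)|^2=\prod_k\bigl(1-q_k\sin^2(\xi d/2)\bigr). \tag{13}$$
If $d>1$, some multiple $\xi$ of $2\pi/d$ lies in $[1,8]$, and $|\hat\mu(\xi)|=1$ contradicts (12). Hence $d\le1$ and $c\ge n^{-1/400}$. Also, $|\hat\mu(1)|^2\ge1-ld^2/4$ and (12) give $P\le Cld^2$, that is, $c\le Cl$.

Define
$$H(s):=\sum_k\log(1-q_ks)+4c\arcsin^2\sqrt s=\sum_{j\ge1}h_js^j.$$
By (4), $jh_j=2c\nu_j-\sum_kq_k^j$. For $s=\sin^2(\xi d/2)$ with $0\le\xi d<\pi$, we have $H(s)=\log|\hat\mu(\xi)|^2+P\xi^2$. If also $\xi^2\le\Xi^2:=\log n/(100(\Delta+2))$, then (12) bounds its modulus by $4n^{-3/200}\le cn^{-1/100}$.

Put $s_0:=\min\{10^{-5},\Xi^2d^2/\pi^2\}$. For small $\kappa_0$ we have $s_0^{2N}\ge n^{-1/100}$, and therefore
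$$|H(s)|\le cs_0^{2N}\qquad(0\le s\le s_0).$$
At $s=s_0$, this gives $s_0\sum_kq_k\le(\pi^2+1)cs_0$. Hence $|h_j|\le11c$ for every $j$, and the Taylor polynomial of $H$ of degree $2N$ is bounded by $2cs_0^{2N}$ on $[0,s_0]$. By (BW), for $j\le N$,
$$j|h_j|\le2Nc(36s_0)^N\le c\,100^{-N}.$$
Lemma 5 now applies. ∎

*Converse part of Theorem 1.* Lemma 4 gives the bound $R(\Delta)$, which settles $\lambda=\infty$. For finite $\lambda$, its first part applies because $|\mathcal U|\le l+1$. It therefore suffices to bound any positive subsequential limit $P$ of feasible values $P_n$.

In Lemma 6, $c\le Cl$ implies $\log N\sim\log\log n$. Thus (10) gives
$$c\to\infty,\qquad c\le(\lambda/4+o(1))\log n. \tag{14}$$
Let $\omega:=2\pi/d$, so that $\omega^2=4\pi^2c/P_n$ tends to infinity and is $O(\log n)$. Fix $0<x<1/2$. Since $\mu_0$ is supported on a coset of $d\mathbb Z$,
$$|\hat\mu_0(x\omega)|=|\hat\mu_0((1-x)\omega)|.$$
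Applying (F1) and (9) at both frequencies, we obtain
$$e^{-P_nx^2\omega^2/2}-e^{-P_n(1-x)^2\omega^2/2}\le n^{-1/2+o(1)}e^{(1-x)^2\omega^2/2}.$$
The second term on the left is negligible relative to the first. Taking logarithms and using (14) gives
$$\pi^2\lambda\,[Px^2+(1-x)^2]\ge P.$$
Let $x$ increase to $\min\{1/2,1/(1+P)\}$. We get $\pi^2\lambda\ge1+P$ if $P\ge1$, and $\pi^2\lambda\ge4P/(1+P)$ if $P\le1$. Hence $P\le\pi^2\lambda-1$ when $\pi^2\lambda\ge2$, and $P\le\pi^2\lambda/(4-\pi^2\lambda)$ otherwise. Together with $P\le\Delta$, these are the stated bounds. ∎

*Converse part of Theorem 2.* Put $\vartheta:=\log n\log l/l$. In the stated range, $1/\kappa\le\vartheta\le\log n$. Let $\eta:=\min\{1/400,\kappa_0/40\}$ and take $\kappa\le\eta/2$. Suppose that some $P\ge e^{-\eta\vartheta}$ is feasible, and apply Lemma 6.

If $c>\log n$, then $c\le Cl$ gives $\vartheta=O(\log\log n)$, and so $\log N\sim\log\log n$. By (10), $l\ge3\log n\log\log n$, a contradiction.

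If $c\le\log n$, the denominator in $N$ is at most $\eta\vartheta+\log3\le2\eta\vartheta$. Hence $N\ge19l/\log l$. For $l\ge l_0$ with $l_0$ large, this contradicts $l\ge\frac2{13}N(\log N-1)$, which follows from (10).

Thus $P^*\le e^{-\eta\vartheta}$. Lemma 4 gives $L\le Cne^{-\eta\vartheta}\le ne^{-\kappa\vartheta}$ when $\kappa$ is small enough. ∎

### C. Analysis of the case with unequal amplitudes

The next lemma is proved in Appendix C. Its proof follows the truncation and zero-free disc method used for the stability of Cramér's theorem [17].

**Lemma 7.** Let $\mu$ be the distribution of a sum of $l\ge1$ independent variables, each with at most two values. If $0<P\le\Delta+1$ and $d_K(\mu*G_1,G_{1+P})\le\tau$ with $\tau$ sufficiently small, then $P\le Cl/\log(1/\tau)$.

*Proof of Theorem 3.* If $l\le(\log n)/200$, then $|\mathcal U|\le2^l\le n^{1/200}$. Lemma 7 and (F2) give $P^*\le Cl/\log n$, and Lemma 4 applies. For larger $l$, use the second part of Lemma 4. ∎

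### D. Analysis of the random access case

*Proof of Theorem 4.* The variational formula for relative entropy gives $\|\mathbb EZ\|^2\le2(1+\Delta)$ and $\mathbb E\|Z\|^2\le Cn$ for every active set. Averaging the first bound over a uniformly random subset gives $\sum_{k,j}m_{k,j}^2\le8(1+\Delta)$, where $m_{k,j}:=b\,\mathbb EX_{k,j}$.

Now let all senders be active, and put $P:=ld^2/4$. Fano's inequality gives
$$L\le C(1+\mathbb E\|U\|^2)\le C\min\{n,1+nP\}.$$
We may therefore assume $l\le\sqrt n$ and $P\ge n^{-1/4}$, so that $d^2\ge n^{-3/4}$.

Since $\sum_jD(P_{Z_j}\|G_v)\le1$, some time $j$ has both $D(P_{Z_j}\|G_v)=O(1/n)$ and $\sum_km_{k,j}^2=O(1/n)$. At that time, $q_k=1-4m_{k,j}^2/d^2=1-O(n^{-1/4})$ for all $k$. The variance of $Z_j$ is bounded, and hence so are $P$ and $d$. For a small fixed $\xi>0$, Pinsker's inequality and (13) at $\xi$ and $2\xi$ give
$$\sum_k\Bigl[\log(1-q_k\sin^2\xi d)-4\log\bigl(1-q_k\sin^2(\xi d/2)\bigr)\Bigr]=O(n^{-1/2}).$$
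Each summand equals $\frac18q_k(2-3q_k)(\xi d)^4+O((\xi d)^6)$, which is at most $-(\xi d)^4/16$. Thus $ld^4=O(n^{-1/2})$, that is, $P=O(l^{1/2}n^{-1/4})$. ∎

## VI. Discussion and open problems

For scheduled senders with a common amplitude, designed biases reduce the number of senders needed for a positive covert rate from the order $\sqrt n$ to the order $\log n\log\log n$, and no code improves this order.

The argument also gives a purely probabilistic statement. For $J\ge2$, the least number of independent Bernoulli variables whose sum is nonconstant and has zero cumulants of orders $3,\dots,2J+1$ is $\Theta(J\log J)$. Family (B) gives the upper bound. Conversely, if such a sum has variance $c$, then (4) and (13) give $\sum_kq_k^j=2c\nu_j$ for $j\le J$, and Lemma 5 gives the lower bound.

Several questions remain open.

1. We have not determined the exact rate for $0<\pi^2\lambda<\min\{2,1+\Delta\}$.
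2. With unequal amplitudes, our bounds on the critical number differ by the factor $\log\log n$.
3. The protocol relies on cancellation between senders, and hence on accurately equalized gains to Willie. We have not analyzed gain errors.
4. We have neither minimized the keys nor made Bob's decoder universal in the sense of [1].

## Appendix A. Proof of Lemma 1

For $q(\theta)=\operatorname{sech}^2(\theta/2)$ and $\theta>0$, we have $-(\log q)'=\sqrt{1-q}$ and $q\le4e^{-\theta}$. This gives three facts.

- An interval $[x,x']\subset(0,1]$ contains at least $c\log(x'/x)-1$ of the $q_m^\circ$.
- At most $c\log(4/x)+1$ of them are at least $x$.
- For $x\le1/4$, those not exceeding $x$ have sum at most $2cx$.

Put $\sigma:=10^{-5}$, $x_*:=4\sigma^2r/J^2$ and $\mathcal I:=\{m:x_*\le q_m^\circ\le r\}$. We set $q_m=0$ when $q_m^\circ<x_*$, and keep $q_m=q_m^\circ$ when $q_m^\circ>r$. The remaining parameters may move in the box
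$$|q_m-q_m^\circ|\le\rho_m:=\frac\sigma J\sqrt{rq_m^\circ}\le\frac{q_m^\circ}2\qquad(m\in\mathcal I).$$
Every point of this box meets all the requirements except (A) or (B).

*Step 1: the effect of moving the parameters.* Let $f$ be a nonzero real polynomial of degree at most $J$ with $f(0)=0$. Put $g(x):=(1-x)^Jf'(rx)$ and $M_f:=\max_{[0,1]}|g|>0$. We claim that, everywhere in the box,
$$\sum_{m\in\mathcal I}\rho_m|f'(q_m)|\ge B_f:=\frac{\sigma crM_f}{576J^2}. \tag{15}$$

We have $|f'|\le2^JM_f$ on $[0,r/2]$. By (BW), $|g(x)|\le(12(1-x))^JM_f$ on $[0,1]$. Hence the maximum is attained at a point $y_0^2\le11/12$, with $y_0\ge0$. Bernstein's inequality bounds the derivative of $y\mapsto g(y^2)$ by $4JM_f/\sqrt{1-y^2}$, which is at most $24JM_f$ on $[0,0.98]$. Therefore
$$|f'(ry^2)|\ge M_f/2\qquad\text{for }y_0\le y\le y_0+h,\quad h:=\frac1{48J}.$$

Consider the indices with $\sqrt{q_m^\circ/r}\in[y_0+h/4,y_1]$, where $y_1:=y_0+3h/4$. They belong to $\mathcal I$. Within the box, $\sqrt{q_m/r}$ moves by at most $\sigma/J<h/4$, so $|f'(q_m)|\ge M_f/2$ for each of them. Their number is at least $ch/y_1-1\ge ch/(2y_1)$, because $ch\ge2$. Each has $\rho_m\ge\sigma ry_1/(3J)$. Multiplying these three bounds proves (15).

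*Step 2: the size of the required correction.* Condition (A) says that, for every such $f$,
$$\sum_{m\in\mathcal I}[f(q_m)-f(q_m^\circ)]=\Lambda(f),\qquad\Lambda(f):=\sum_{q_m^\circ<x_*}f(q_m^\circ). \tag{16}$$
Since $|f'|\le2M_f$ on $[0,x_*]$, we have $|\Lambda(f)|\le4cx_*M_f\le B_f/4$.

For (B), we must add $\sum_j\alpha_je_j$ to $\Lambda(f)$, where $f=\sum_j\alpha_jx^j$ and $e_j:=c\nu_j-\sum_m(q_m^\circ)^j$. For $|\zeta|\le1/2$, the value $w=2\operatorname{arsinh}\sqrt\zeta$ has $|w|\le\pi/2$, so (3) gives $|\log F_0(w)|\le Ce^{-\pi^2c}$. By (2) and (4), the coefficient of $\zeta^j$ in $\log F_0$ is $(-1)^je_j/j$. Hence $|e_j|\le Cj2^je^{-\pi^2c}$. With $r=1/4$, (BW) gives $|\alpha_j|\le96^JM_f$. For $c=C_1J$ with $C_1$ large, the added term is therefore at most $B_f/4$ in modulus.

In both cases, $|\Lambda(f)|\le B_f/2$.

*Step 3: continuation.* Let $\Psi(q)\in\mathbb R^J$ be the left side of (16) for $f=x,\dots,x^J$, and identify $\Lambda$ with a vector in the same way. By (15), the derivative $D\Psi(q)$ is surjective throughout the box. Moreover, the convex set $\{D\Psi(q)z:|z_m|\le\rho_m/2\}$ has support function $\frac12\sum_m\rho_m|f'(q_m)|\ge\Lambda(f)$. Thus it contains $\Lambda$.

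By compactness, there is a largest $t\in[0,1]$ such that $\Psi(q)=t\Lambda$ for some $q$ with $|q_m-q_m^\circ|\le t\rho_m$. Suppose $t<1$, and choose $z$ with $D\Psi(q)z=\Lambda$ and $|z_m|\le\rho_m/2$. The implicit function theorem gives a curve $q+sz+o(s)$ on which $\Psi=(t+s)\Lambda$. For small $s>0$, its coordinates stay within $(t+s)\rho_m$ of $q_m^\circ$, contradicting maximality. Hence $t=1$. ∎

## Appendix B. Proof of Lemma 4

*Step 1: conditioning.* Let $W_j$ be the vector of all input signs at time $j$, so that $H(W_j)\le l$. For independent uniform times $j_0,\dots,j_t$ with $t=\lfloor\sqrt n\rfloor$, the chain rule gives
$$\sum_{i=1}^tI(W_{j_0};W_{j_i}|W_{j_1},\dots,W_{j_{i-1}})\le l.$$
By averaging, some fixed set $T$ of at most $\sqrt n$ times satisfies $n^{-2}\sum_{j,j'}I(W_j;W_{j'}|W_T)\le l/t$.

Let $\mu_j^\beta$ be the distribution of $U_j$ given $W_T=\beta$. This event is a product of events for the separate senders. Hence the senders remain independent, and $\mu_j^\beta$ has the form required in (F2). Write $\mu_j:=\mu_j^{W_T}$.

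For $u,u'\in\mathcal U$, the average in (17) below has conditional mean zero. By Pinsker's and Jensen's inequalities, its second moment is at most $\sqrt{l/(2t)}\le n^{-1/4}\log n$. Chebyshev's inequality and $|\mathcal U|^2\le n^{1/100}$ show that, with probability $1-o(1)$,
$$\Bigl|\frac1n\sum_j\mu_j(u)\bigl(1\{U_j=u'\}-\mu_j(u')\bigr)\Bigr|\le n^{-1/10}\quad\text{for all }u,u'. \tag{17}$$

*Step 2: Willie's test.* Let $\mathcal S$ consist of the weight vectors $(\mu_j^\beta(u))_j$ for all $\beta$ and $u$. It depends only on the public code, and $\log|\mathcal S|=O(\sqrt n\log^2n)$. Let $\Phi$ be the standard Gaussian distribution function. Put $\hat v:=\|Z\|^2/n$ and
$$D_s:=\sup_x\Bigl|\frac1n\sum_js_j\bigl(1\{Z_j\le x\}-\Phi(x/\sqrt{\hat v})\bigr)\Bigr|.$$
Willie declares silence when
$$\hat v\le1+\Delta+\tau_n,\qquad D_{(1,\dots,1)}\le\tau_n,\qquad\max_{s\in\mathcal S}D_s\le n^{-1/5}. \tag{18}$$

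For independent $Z_j$ with continuous distributions and weights in $[0,1]$, Hoeffding's inequality at $n$ quantiles and monotonicity give
$$\Pr\Bigl[\sup_x\Bigl|\frac1n\sum_js_j\bigl(1\{Z_j\le x\}-\Pr[Z_j\le x]\bigr)\Bigr|>y+\frac1n\Bigr]\le2ne^{-2ny^2}. \tag{19}$$
Under $G_v^n$, we have $\hat v/v=1+O(n^{-1/2})$ in probability. Thus (19) and a union bound show that (18) has probability $1-o(1)$, uniformly in $v\in\mathcal V$. By (1), it has probability at least $1-\delta-o(1)$ under the code.

*Step 3: consequences of passing the test.* Under the code, apply (19) conditionally on the inputs. With probability $1-o(1)$,
$$\sup_x\Bigl|\frac1n\sum_js_j\bigl(1\{Z_j\le x\}-\Phi(x-U_j)\bigr)\Bigr|$$
is at most $\tau_n$ for $s=(1,\dots,1)$, and at most $n^{-1/5}$ for all $s\in\mathcal S$. Assume this event, (17) and (18), and put $P:=\hat v-1$. Then the empirical distribution of the $U_j$ satisfies (F1).

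For (F2), define
$$g_j(x):=\sum_u\mu_j(u)\bigl[\Phi(x-u)-\Phi(x/\sqrt{\hat v})\bigr].$$
The three assumed estimates give $|n^{-1}\sum_j\mu_j(u)g_j(x)|\le2n^{-1/5}+|\mathcal U|n^{-1/10}$ for all $u$ and $x$. Multiplying by the bracket in the definition of $g_j$ and summing over $u$ yields
$$\frac1n\sum_jg_j(x)^2\le3n^{-0.09}\quad\text{for every }x.$$
Sum this over the quantiles of $G_{\hat v}$ at the levels $i/Q$, where $0<i<Q:=\lceil n^{0.03}\rceil$. Some $j$ then has $|g_j|\le\sqrt3\,n^{-0.03}$ at all these points. By monotonicity, $\sup_x|g_j(x)|\le3n^{-0.03}\le n^{-1/40}$. So $P$ is feasible if it is positive, and in either case $P\le P^*$.

*Step 4: from power to length.* Put $\pi_U:=\|U\|^2/n$. With probability $1-o(1)$, the noise satisfies $\hat v\ge1+\pi_U-\tau_n(1+\sqrt{\pi_U})$. Together with Step 3, this gives $\pi_U\le P':=P^*+C\tau_n$. Hence
$$\Pr[\text{Bob is correct},\ \pi_U\le P']\ge1-\epsilon-\delta-o(1).$$
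Let $\imath:=\log(dP_{Y|U}/dG_{1+\gamma P'}^n)$. Given any input with $\pi_U\le P'$, its mean is at most $nR(P')$ and its variance is $O(n)$. If $Y$ were drawn from $G_{1+\gamma P'}^n$ independently of the messages and keys, Bob would be correct with probability at most $e^{-L}$. Changing measure on the event $\imath\le nR(P')+n^{2/3}$ gives
$$1-\epsilon-\delta-o(1)\le O(n^{-1/3})+\exp\bigl(nR(P')+n^{2/3}-L\bigr).$$
This proves the first claim. For the second, use only the first test in (18) and repeat Step 4 with $\Delta$ in place of $P^*$. ∎

## Appendix C. Proof of Lemma 7

Put $v:=1+P$ and $\ell:=\log(1/\tau)$. The difference of two independent copies of the sum is $V=\sum_kV_k$, where $V_k$ is symmetric on $\{0,\pm d_k\}$ and
$$\mathbb Ee^{tV_k}=1+q_k\sinh^2(d_kt/2),\qquad q_k\in[0,1].$$
For an independent $\Gamma\sim G_2$, the distribution of $V+\Gamma$ is within $2\tau$ of $G_{2v}$ in $d_K$. With $x_0:=2\sqrt{v\ell}$, this gives $\Pr[|V|>x_0]\le4\Pr[V+\Gamma>x_0]\le12\tau$.

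By Lévy's inequalities, $\max_k|V_k|$ exceeds $x_0$ with probability at most $24\tau$, and so does the largest absolute partial sum in any fixed order. Delete the terms with $d_k>x_0$ and call the remaining sum $\tilde V$. Then $\Pr[\tilde V\ne V]\le24\tau$.

Restart the partial sums of $\tilde V$ each time their increment exceeds $x_0$ in modulus. Each such increment is at most $2x_0$, so independence gives $\Pr[|\tilde V|>2jx_0]\le(24\tau)^j$. Consequently, for every $j\ge0$, the distribution functions of $\tilde V+\Gamma$ and $G_{2v}$ differ by at most $(26\tau)^{\max\{1,j\}}$ on $|x|>3jx_0$.

For complex $t$ with $|t|\le t_0:=\ell/(24x_0)$, integration by parts now gives
$$\bigl|\mathbb Ee^{t(\tilde V+\Gamma)}-e^{vt^2}\bigr|\le6t_0x_0\sum_{j\ge0}(26\tau)^{\max\{1,j\}}\tau^{-(j+1)/8}\le\sqrt\tau.$$
Cauchy's estimate yields $\operatorname{Var}\tilde V=2P+O(\sqrt\tau)$. Also $vt_0^2=\ell/2304$, so $|e^{vt^2}|>\sqrt\tau$, and $\mathbb Ee^{t\tilde V}$ has no zero in this disc.

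For a remaining nonconstant term, write $q_k=\operatorname{sech}^2(\theta/2)$. Its moment generating function vanishes at $t=(\theta+i\pi)/d_k$. Hence
$$\operatorname{Var}V_k=\frac{q_kd_k^2}2\le\frac{\theta^2+\pi^2}{2t_0^2\cosh^2(\theta/2)}\le\frac{\pi^2}{2t_0^2}\le\frac C\ell.$$
Summing over $k$ gives $P\le Cl/\ell$. ∎
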